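# Closing the Almost Sure Gap in Wireless Federated Learning: A Zero-Order Method with the Optimal Iterated Logarithm Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-order (ZO) federated learning, $N$ devices train a model in $\mathbb R^d$ from loss differences alone. Mhanna and Assaad (2024) showed that two scalars per device and round, sent over an unknown fading channel, suffice to drive the gradient of a smooth non-convex objective $F$ to zero almost surely. Their rates hold in expectation, with exponent $1/2$ without receiver noise and $1/3$ with it. We prove almost sure rates for the last iterate under the same per-round budget, with or without receiver noise. For every objective in their class and $d\ge2$, the squared gradient norm after $K$ rounds is at most $K^{-1/2-1/(d+2)}$, up to logarithms. If $F$ is gradient dominated near its minimizers, then

$$\limsup_{K\to\infty}\frac{K\|\nabla F(\theta_K)\|^2}{2\log\log K}\le\frac{\sigma^2}{N},$$

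where $\sigma^2$ is the variance of the sample gradients. This case includes almost every small linear perturbation of any smooth non-convex objective with at least linear growth. The constant does not depend on the dimension or the channel, and it cannot be improved even with full sample gradients and perfect links. We also find the optimal constant of two-point methods for prescribed, device-dependent gradient covariances.

**Keywords:** Federated learning, zero-order, almost sure rate, law of the iterated logarithm.

## 1 Introduction

Federated learning (FL) fits one model to data that stay on many devices (McMahan et al., 2017). Over a wireless network, uploading gradients is expensive, and computing them may be impossible. ZO methods address both problems, since a device only evaluates a difference $f(x,\xi)-f(y,\xi)$ of its loss on one sample $\xi$.

The 2P-ZOFL algorithm of Mhanna and Assaad (2024) makes one such query per round and uploads two scalars without estimating the channel. Their main result, Theorem 12, states that $\|\nabla F(\theta_K)\|\to0$ almost surely. It does not give the speed of convergence along a run. We study that speed and the smallest achievable value of

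$$\mathcal R=\limsup_{K\to\infty}\frac{K\|\nabla F(\theta_K)\|^2}{2\log\log K}.$$

### 1.1 Related Work

**Scalar Uplinks.** Assaad et al. (2025) give a variant of 2P-ZOFL with a best-iterate rate of $O(K^{-1/2})$. Energy detection is another way to avoid channel estimation (Chen and Bozorgasl, 2026; Wen et al., 2026). We use its classical binary form.

**Non-Convex Rates.** The benchmark for two-point methods is $O(\sqrt{d/K})$ (Ghadimi and Lan, 2013). It is optimal when the dimension grows with the accuracy (Xia and Yuan, 2026; see also Arjevani et al., 2023). In fixed dimension with exact oracles, Vavasis (1993) accelerated gradient descent by starting from the best point of a grid. Later fixed-dimension work includes Bubeck and Mikulincer (2020), Hollender and Zampetakis (2023), and arXiv:2612.46252. Our search step adapts Vavasis's idea to noisy differences.

**Almost Sure Rates.** For first-order (FO) methods, Liu and Yuan (2022) obtain $o(K^{-1/2+\varepsilon})$ for the best non-convex iterate and $o(K^{-1+\varepsilon})$ under strong convexity. Karandikar and Vidyasagar (2024) treat biased gradients under gradient domination. Iterated logarithm laws for particular stochastic approximation schemes are classical (Pelletier, 1998).

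**Query Directions and Lower Bounds.** The closest work on constants is that of Chen et al. (2024). They prove a central limit theorem for averaged two-point methods under strong convexity and compare direction distributions, including orthonormal bases. Their formula already shows that the noise covariance of such a method can have a dimension-free top eigenvalue. Minimizing that eigenvalue is an instance of E-optimal design (Pukelsheim, 1993). Iterated logarithm lower bounds for sequential testing and estimation appear in Farrell (1964) and Duchi and Haque (2024). Our lower bounds hold at almost every parameter, in the spirit of Rissanen (1984).

We also use medians of means (Nemirovsky and Yudin, 1983), stochastic Newton steps (Venter, 1967), and truncation in the manner of Hartman and Wintner (1941).

### 1.2 Contribution

We introduce a balanced Newton ZO method, BN-ZOFL, and prove three results.

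1. Under the assumptions of Mhanna and Assaad, its last iterate converges almost surely with an exponent strictly above $1/2$ (Theorem 8).
2. Under local gradient domination, $\mathcal R\le\sigma^2/N$, and a smaller constant is reached for favorable covariances (Theorem 10). Second moments suffice, sample losses may be non-smooth, and minimizers need not be isolated.
3. No algorithm improves these constants (Theorem 12). In the worst case over noise of variance $\sigma^2$, neither the absence of gradients nor the wireless uplink increases the optimal value of $\mathcal R$.

**Table 1:** Comparison of rates. Here $\bar d=\max\{d,2\}$ and $\mathrm{LL}=\log\log K$.

| Objective and criterion | Mhanna and Assaad, in expectation (noise-free; noisy) | This paper, almost surely (both settings) |
|---|---|---|
| Non-convex, squared gradient norm | $K^{-1/2+\varepsilon}$; $K^{-1/3+\varepsilon}$ | $\tilde O(K^{-1/2-1/(\bar d+2)})$ |
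| Same, almost every linear perturbation | as above | $(2\sigma^2+o(1))\,\mathrm{LL}/(NK)$ |
| $\kappa$-gradient dominated, optimality gap | $K^{-1+\varepsilon}$; $K^{-1/2+\varepsilon}$ | $(\sigma^2+o(1))\,\mathrm{LL}/(\kappa NK)$ |
| $\mu$-strongly convex, squared distance | $K^{-1}$; $K^{-1/2}$ | $(2\sigma^2+o(1))\,\mathrm{LL}/(\mu^2NK)$ |

The results are asymptotic for fixed $d$ and $N$. The search step has a cost exponential in $d$, so BN-ZOFL identifies the optimal rate but is not a practical method for large models. Its devices keep running sums and transmit in turn. The exponent of Theorem 8 is not claimed to be optimal, and the lower bounds use Gaussian sample noise.

There is no conflict with the known dimension dependence of ZO methods in expectation (Duchi et al., 2015). The mean squared error adds the variances of $d$ directions, whereas $\mathcal R$ depends only on the largest.

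## 2 Federated Learning Framework

The goal is to minimize

$$F(\theta)=\frac1N\sum_{i=1}^NF_i(\theta),\qquad F_i(\theta)=\mathbb E f_i(\theta,\xi),\qquad\theta\in\mathbb R^d,$$

where each $f_i$ is jointly measurable. In every round, the server broadcasts without error. Each device may then draw one sample and obtain one difference $f_i(x,\xi)-f_i(y,\xi)$. It transmits two scalars in $[-a,a]$, for a fixed $a>0$. Samples are independent across devices and i.i.d. over time. We write $\theta_K$ for the server's model after $K$ rounds.

**Assumption 1** *Each $F_i$ is $C^2$ with $\|\nabla^2F_i\|\le L$, and $F$ attains its minimum $F^*$.*

**Assumption 2** *The function $r_i(\cdot,\xi)=f_i(\cdot,\xi)-F_i$ is $\ell_i(\xi)$-Lipschitz, and $G^2=\max_i\mathbb E\ell_i^2<\infty$.*

**Assumption 3** *If device $i$ sends $(\mathsf x_{i,1},\mathsf x_{i,2})$, the server receives $\sum_ih_{i,j}\mathsf x_{i,j}+\nu_j$ for $j=1,2$. Given the past and the data, each $h_{i,j}$ is $\mathcal N(0,\sigma_h^2)$ with $\sigma_h>0$. Under the same conditioning, $\nu_1,\nu_2$ are i.i.d. $\mathcal N(0,\sigma_n^2)$ with $\sigma_n\ge0$, independent of the fading.*

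By the theorems of Rademacher and Fubini, the gradient covariance

$$\Sigma_i(\theta)=\mathbb E\big[\nabla r_i(\theta,\xi)\nabla r_i(\theta,\xi)^T\big]$$

is defined for almost every $\theta$. We set $\sigma^2=\frac1N\sum_i\operatorname{ess\,sup}_\theta\operatorname{tr}\Sigma_i(\theta)$.

Mhanna and Assaad assume that $f_i(\cdot,\xi)$ is $L_\xi$-Lipschitz. Their proofs use $\mathbb EL_\xi^2<\infty$ and Gaussian channels. Their non-convex setting is therefore covered, with $\ell_i=L_\xi+\mathbb EL_\xi$ and $\sigma^2\le\mathbb EL_\xi^2$. We need neither a nonzero channel correlation nor a stationary point common to all $F_i$. Assumption 2 also admits strongly convex objectives, although it is global, while their convex results use a local condition and a projection.

Matrix norms are spectral. Constants in $O(\cdot)$ may depend on the problem, the channel and the algorithm's inputs.

## 3 The BN-ZOFL Algorithm

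The inputs are a conditioning bound $A\ge1$ and an eigenvalue cutoff $\tau\ge0$. The algorithm runs in epochs $m=2,3,\dots$. Put $\beta=\frac12+\frac1{\bar d+2}$ and, in epoch $m$,

$$n=2^m,\qquad T=\Big\lceil\frac n{m^{d+9}}\Big\rceil,\qquad J=\Big\lceil\frac{\log_2T}{\bar d+2}\Big\rceil,$$

$$\epsilon_m=T^{-\beta/2},\qquad\delta_m=m^24^{-J},\qquad c_m=\sqrt{n/\log m}.$$

Since $4^{-J}\asymp T^{1-2\beta}$ and $\beta\le3/4$,

$$T^{-1/2}+c_m^{-1}=o(\epsilon_m),\qquad mT^{-1/2}+\epsilon_m^2=o(\delta_m),\qquad\frac{\epsilon_{m-1}}{\epsilon_m}\to2^{\beta/2}<1.3.\tag{1}$$

**Reports.** To report a number, a device clips it to $[-n^3,n^3]$ and rounds it to a multiple of $n^{-3}$. This gives $O(m)$ bits. Each bit is sent $m^2$ times, as $(a,0)$ or $(0,a)$, while the other devices send zeros. The server notes which slot has the larger magnitude and takes a majority vote.

**Coarse estimates.** To compute $\mathrm{Diff}(x,y;B)$, each device makes $m^2$ groups of $B$ queries at $(x,y)$ and reports the median of the group means. The server averages the $N$ reports. The vector $\mathrm{Grad}(x;B)$ has coordinates $n\,\mathrm{Diff}(x+e_j/n,x;B)$, where $e_1,\dots,e_d$ is the standard basis.

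**Probes.** Epoch $m$ has a center $x_m$. For a unit vector $u$, a probe $Q_i(u)$ is the number

$$n^2\big[f_i(z+u/n^2,\xi)-f_i(z,\xi)\big]$$

clipped to $[-c_m,c_m]$. The point $z$ is drawn afresh, uniformly from the ball of radius $1/n$ around $x_m$. Let $s_i(u)$ be the variance of the probe given $x_m$.

**Designs.** A design $U$ gives each device a basis $u_{i1},\dots,u_{id}$ of unit vectors whose dual basis $\tilde u_{i1},\dots,\tilde u_{id}$ has norms at most $A$. For $A=1$, these are the orthonormal bases. Designs form a compact set, in which we fix a dense sequence $U^1,U^2,\dots$. Define

$$V(U,s)=\frac d{N^2}\sum_{i,j}s_i(u_{ij})\,\tilde u_{ij}\tilde u_{ij}^T.$$

A *sweep* consists of $d$ rounds in which each device probes each of its directions once. We call these *main rounds*. Let $t_m$ count the main rounds before epoch $m$, and put $t_{m,l}=t_m+ld\lceil n/m\rceil$. In the algorithm below, $t_{m+1}=t_{m,m}$ and $t_m\sim d2^m$.

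**Algorithm 1** The BN-ZOFL algorithm

Start with the model $x_2=0$. For $m=2,3,\dots$:

1. **Search.** Let $\mathcal G_l=2^{-l}\mathbb Z^d\cap[-m,m]^d$. On $\mathcal G_0$, set $\hat F(x)=\mathrm{Diff}(x,0;2^{4J})$. For $l=1,\dots,J$ and $x\in\mathcal G_l\setminus\mathcal G_{l-1}$, take a nearest $x^-\in\mathcal G_{l-1}$ and set
$$\hat F(x)=\hat F(x^-)+\mathrm{Diff}(x,x^-;2^{4J-2l}).$$
Let $w_m$ minimize $\hat F(x)+\delta_m\|x\|$ over $\mathcal G_J$.

2. **Descent.** Start at $x=w_m$ and repeat the following at most $\lceil m^2\delta_m/\epsilon_m^2\rceil$ times. Compute $g=\mathrm{Grad}(x;\lceil m/\epsilon_m^2\rceil)$. Stop if $\|g\|\le\epsilon_m/2$, and otherwise replace $x$ by $x-g/m$. Call the final point $z_m$. Pad this step with idle rounds to its maximal length.

3. **Curvature.** Let $\hat H_m$ be the symmetric part of the matrix with columns
$$T^{1/4}\big[\mathrm{Grad}(x_m+T^{-1/4}e_j;T)-\mathrm{Grad}(x_m;T)\big].$$
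Form $\hat H_m^+$ by inverting the eigenvalues above $\max\{\tau,1/m\}$ and setting the others to zero.

4. **Design.** For each of its directions $u$ in $U^1,\dots,U^m$, device $i$ reports $\hat s_i(u)$. This is the median of $m^2$ means of $T$ independent copies of $\frac12(Q_i(u)-Q_i'(u))^2$, where $Q_i'$ is an independent probe. Let $U_m$ minimize $\|V(U,\hat s)\|$ among these $m$ designs.

5. **Newton updates.** For $l=1,\dots,m$:
   - Run $\lceil n/m\rceil$ sweeps with design $U_m$. Device $i$ reports the means $\bar Q_{ij}$ over all sweeps of this epoch so far.
   - With $\alpha_{m,l}=1-t_m/t_{m,l}$, form
$$g_{m,l}=\frac1N\sum_{i,j}\bar Q_{ij}\tilde u_{ij},\qquad x_{m,l}=x_m-\alpha_{m,l}\hat H_m^+g_{m,l}.$$
   - Accept $x_{m,l}$ as the model if $\|x_{m,l}\|\le m$, $\|\mathrm{Grad}(x_{m,l};T)\|\le\epsilon_m$ and $\mathrm{Diff}(x_{m,l},w_m;T)\le\delta_m$. Otherwise set the model to $z_m$.

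6. Let $x_{m+1}$ be the current model.

The schedule is deterministic, and $K$ counts the rounds of all steps. The algorithm does not use $L$, $G$, $\sigma$ or any channel statistic.

### 3.1 Two-Point Gradient Estimator

Let $S_{i,m}$ be the average of $\Sigma_i$ over the ball of radius $n^{-1}+n^{-2}$ around $x_m$, and write $S_m=(S_{i,m})_i$.

**Lemma 4** *Given $x_m$, the following hold uniformly over unit vectors $u$.*

1. $|Q_i(u)-\mathbb EQ_i(u)|\le\bar\ell_i:=\ell_i(\xi)+G+L$.
2. $s_i(u)\le u^TS_{i,m}u+O(1/n)$, *uniformly in $x_m$.*
3. $\mathbb EQ_i(u)=\langle\nabla F_i(x_m),u\rangle+o(1/c_m)$, *uniformly over $\|x_m\|\le m$.*

Proof: See Appendix A.1.

For positive semidefinite matrices $S=(S_i)_i$, write $V(U,S)$ for $V(U,s)$ with $s_i(u)=u^TS_iu$. Define

$$\Lambda_A(S)=\min_U\|V(U,S)\|,$$

$$\Lambda(S)=\inf\Big\{\Big\|\frac1{N^2}\sum_iM_i^{-1}\Big\|:\ M_i\succ0,\ \operatorname{tr}(M_iS_i)\le1\text{ for all }i\Big\}.\tag{2}$$

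**Lemma 5** *The function $\Lambda_A$ is continuous, and $\Lambda_A(S)\le N^{-2}\sum_i\operatorname{tr}S_i$. If every $S_i\succ0$, then $\Lambda_A(S)\le\Lambda(S)$ whenever*

$$A\ge A_0(S):=\Big(\sum_i\operatorname{tr}S_i\Big/\min_i\lambda_{\min}(S_i)\Big)^{1/2}.$$

Proof: See Appendix A.2.

This lemma is where the dimension disappears. Each device uses a basis in which all $d$ directional variances are equal.

**Lemma 6** *Epoch $m$ has $O(n/m)$ rounds other than main rounds. For some $c>0$, with probability $1-O(e^{-cm^2})$, all its reports are decoded correctly and all its calls satisfy*

$$|\mathrm{Diff}(x,y;B)-F(x)+F(y)|\le\frac{2G\|x-y\|}{\sqrt B}+n^{-3}\quad\text{if }\|x\|,\|y\|\le2n,\tag{3}$$

$$\|\mathrm{Grad}(x;B)-\nabla F(x)\|=O(B^{-1/2})\quad\text{if }\|x\|\le n,\ B\le n^2,\tag{4}$$

*and $|\hat s_i(u)-s_i(u)|\le\zeta_m$, for a deterministic sequence $\zeta_m\to0$.*

Proof: See Appendix A.3.

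We call such an epoch *good*. By the Borel–Cantelli lemma, almost surely all but finitely many epochs are good.

## 4 Convergence Analysis

Assumptions 1–3 are in force for all upper bounds. The stochastic error of one sweep is

$$X=\frac dN\sum_{i,j}\big(Q_i(u_{ij})-\mathbb EQ_i(u_{ij})\big)\tilde u_{ij},$$

with expectations conditional on the past. Let $Z_t$ be the sum of these errors over the sweeps completed in the first $t$ main rounds.

**Lemma 7** *Almost surely,*

$$\limsup_{t\to\infty}\frac{\|Z_t\|^2}{2t\log\log t}\le\limsup_{m\to\infty}\Lambda_A(S_m)\le\frac{\sigma^2}N.$$

Proof: See Appendix B.

### 4.1 Convergence Rate with a General Non-Convex Objective Function

**Theorem 8** *For any $A\ge1$ and $\tau\ge0$, almost surely $F(\theta_K)\to F^*$ and*

$$\|\nabla F(\theta_K)\|^2=O\bigg(\Big(\frac{\log^{d+9}K}{K}\Big)^{\frac12+\frac1{\bar d+2}}\bigg).$$

*If $\nabla F$ is bounded, as in the setting of Mhanna and Assaad, the bound also holds in expectation.*

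Proof: See Appendix C.

The noise in a loss difference is proportional to the distance between its two points. Chaining differences through nested grids therefore finds a point with optimality gap about $K^{-2/(\bar d+2)}$. Descent from that point gives the stated exponent, and the acceptance test transfers the guarantee to the Newton updates.

### 4.2 Convergence Rate with a Locally Gradient Dominated Objective Function

**Assumption 9** *Every global minimizer $p$ has a neighborhood on which, for some $\kappa=\kappa(p)>\tau$,*

$$2\kappa\,(F(\theta)-F^*)\le\|\nabla F(\theta)\|^2.\tag{5}$$

*If $\tau=0$, we also require $\nabla^2F(p)$ to be invertible.*

With $\tau=0$, this holds whenever the Hessian is positive definite at every global minimizer, because local strong convexity implies (5). Other stationary points are unrestricted.

**Theorem 10** *Under Assumption 9, almost surely $\theta_K$ converges to a global minimizer $\theta_\infty$ and*

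$$\mathcal R\le\frac{\sigma^2}N.$$

*Suppose also that each $\Sigma_i$ has a continuous version, and put $\Sigma_\infty=(\Sigma_i(\theta_\infty))_i$. Then almost surely*

$$\mathcal R\le\Lambda_A(\Sigma_\infty)\le\frac1{N^2}\sum_i\operatorname{tr}\Sigma_i(\theta_\infty).$$

*In particular, $\mathcal R\le\Lambda(\Sigma_\infty)$ when these matrices are positive definite and $A\ge A_0(\Sigma_\infty)$.*

Proof: See Appendix D.

The proof first shows that the Newton updates are eventually accepted. It then shows that $t$ times the current gradient equals a projection of $-Z_t$, up to $o(\sqrt{t\log\log t})$.

**Corollary 11** *The following bounds hold almost surely.*

1. *If $F$ is $\kappa$-gradient dominated and $0<\tau<\kappa$, then*
$$\limsup_K\frac{K(F(\theta_K)-F^*)}{\log\log K}\le\frac{\sigma^2}{\kappa N}.$$
2. *If $F$ is $\mu$-strongly convex with minimizer $\theta^*$ and $\tau=0$, then*
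$$\limsup_K\frac{K\|\theta_K-\theta^*\|^2}{\log\log K}\le\frac{2\sigma^2}{\mu^2N}.$$
3. *Suppose $F(\theta)\ge r\|\theta\|-C$ with $r>0$, and let $\tau=0$. For Lebesgue almost every $v$ with $\|v\|<r$, Theorem 10 applies to the losses $f_i(\theta,\xi)-\langle v,\theta\rangle$.*

Proof: Parts 1 and 2 follow from (5) and from $\mu\|\theta-\theta^*\|\le\|\nabla F(\theta)\|$. In part 3, the perturbed objective is coercive and has the same $r_i$. Its minimizers solve $\nabla F(p)=v$. By Sard's theorem, the critical values of the $C^1$ map $\nabla F:\mathbb R^d\to\mathbb R^d$ form a null set. For every other $v$, all minimizers have a positive definite Hessian. ∎

### 4.3 Optimality of the Constants

Here an algorithm is any randomized measurable rule for choosing queries and models. It may have unlimited noiseless communication, and it may know everything about the problem except the vectors $v$ or $v_i$.

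**Theorem 12** *Fix differentiable functions $F_1^0,\dots,F_N^0$ with average $F^0$, and fix any algorithm.*

*(a) Let $f_i=F_i^0(\theta)-\langle v+\sigma\xi e_1,\theta\rangle$ with $\xi\sim\mathcal N(0,1)$ and $\sigma>0$. For almost every $v$, $\mathcal R\ge\sigma^2/N$ almost surely. This holds even if each query reveals the whole function $f_i(\cdot,\xi)$.*

*(b) Let $f_i=F_i^0(\theta)-\langle v+\xi,\theta\rangle$ with $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma\succ0$. With the difference queries of Section 2, for almost every $v$, $\mathcal R\ge\operatorname{tr}\Sigma/N$ almost surely.*

*(c) Let $f_i=F_i^0(\theta)-\langle v_i+\xi,\theta\rangle$ with $\xi\sim\mathcal N(0,\Sigma_i)$ and $\Sigma_i\succ0$. With difference queries, for almost every $(v_i)_i$, $\mathcal R\ge\Lambda(\Sigma_1,\dots,\Sigma_N)$ almost surely.*

Proof: See Appendix E.

An exceptional set is unavoidable, since a constant algorithm solves one instance exactly. Combining Theorems 10 and 12 with the argument of Corollary 11(3) gives equality.

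**Corollary 13** *Let the $F_i^0$ be $C^2$ with bounded Hessians, and let $F^0(\theta)\ge r\|\theta\|-C$. For almost every perturbation whose average over the devices has norm below $r$, BN-ZOFL with $\tau=0$ attains each bound of Theorem 12 with equality, almost surely. One may take $A=1$ in (a) and (b), and any $A\ge A_0(\Sigma_1,\dots,\Sigma_N)$ in (c).*

## 5 Examples

We illustrate the constants analytically and report no simulations.

**Example 1** Let $F_i^0(\theta)=\sqrt{1+\|\theta\|^2}+2\sum_j\cos\theta_j$ for every $i$, with the noise of Theorem 12(b) and $\|v\|<1$. These non-convex problems satisfy the assumptions of Mhanna and Assaad on the losses, including the common stationary point. For almost every $v$, the optimal constant is $\operatorname{tr}\Sigma/N$. Probing the coordinate axes equally would give $\|V\|=d\max_j\Sigma_{jj}/N$, which can be nearly $d$ times larger.

**Example 2** Let $N=d$ and $\Sigma_i=e_ie_i^T+\eta^2I$ with $0<\eta\le1$. Taking $M_i$ proportional to $e_ie_i^T+\eta^{-1}(I-e_ie_i^T)$ in (2) gives $\Lambda\le(1+d\eta)^2/N^2$, while $\sigma^2/N\ge1/N$. Device-specific bases can thus gain a further factor close to $N$.

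## 6 Conclusion

Two noisy scalars and one loss difference per round give the same worst-case iterated logarithm constant, $\sigma^2/N$, as full sample gradients over perfect links. This holds under local gradient domination, and hence for generic non-convex objectives with linear growth. For prescribed covariances, the optimal two-point constant is given by (2). Without any condition at the minimizers, the almost sure exponent still exceeds $1/2$. We leave open the best exponent in that generality.

## Appendix A. Zero-Order Gradient Estimate

### A.1 Proof of Lemma 4

Before clipping, the probe equals $D=\langle\nabla F_i(x_m),u\rangle+b+R$. Here $b$ depends only on $z$ and satisfies $|b|\le2L/n\le L/2$, while

$$R=n^2\big[r_i(z+u/n^2,\xi)-r_i(z,\xi)\big],\qquad|R|\le\ell_i,\qquad\mathbb E[R\mid z]=0.$$

Clipping is 1-Lipschitz, so $Q_i(u)$ lies within $\ell_i+L/2$ of a constant. This gives part 1.

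Clipping does not increase variance, so $s_i(u)\le\mathbb ER^2+4L^2/n^2$. For almost every $(z,\xi)$, $R$ is the average of $\langle\nabla r_i(z+tu,\xi),u\rangle$ over $t\in[0,n^{-2}]$. The density of $z+tu$ is at most $(1+1/n)^d$ times the uniform density on the ball defining $S_{i,m}$. Jensen's inequality gives $\mathbb ER^2\le(1+1/n)^du^TS_{i,m}u$. Since $\|S_{i,m}\|\le G^2$, part 2 follows.

If $\|x_m\|\le m$, then $|D|\le\ell_i+O(m)\le\ell_i+c_m/2$ for large $m$. Clipping therefore changes the mean by at most

$$\mathbb E\big[\ell_i1\{\ell_i>c_m/2\}\big]\le\frac2{c_m}\mathbb E\big[\ell_i^21\{\ell_i>c_m/2\}\big]=o(1/c_m).$$

Together with $|b|\le2L/n$, this proves part 3. ∎

### A.2 Proof of Lemma 5

The function $\Lambda_A$ is the minimum of a jointly continuous function over a compact set, so it is continuous.

Every symmetric matrix has constant diagonal in some orthonormal basis. To see this, choose a unit vector at which its quadratic form equals the mean eigenvalue, and apply induction on the orthogonal complement.

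Given $M_i\succ0$, take such a basis $(o_{ij})_j$ for $M_i^{1/2}S_iM_i^{1/2}$ and set

$$u_{ij}=\frac{M_i^{1/2}o_{ij}}{\|M_i^{1/2}o_{ij}\|},\qquad\tilde u_{ij}=\|M_i^{1/2}o_{ij}\|\,M_i^{-1/2}o_{ij}.$$

These bases are dual, $\|\tilde u_{ij}\|^2\le\|M_i\|\|M_i^{-1}\|$, and

$$V(U,S)=\frac1{N^2}\sum_i\operatorname{tr}(M_iS_i)\,M_i^{-1}.\tag{6}$$

Taking $M_i=I$ gives the first bound.

Now let every $S_i\succ0$. The choice $M_i=I/\operatorname{tr}S_i$ is feasible in (2). Any feasible choice that is at least as good satisfies

$$\Big(\sum_k\operatorname{tr}S_k\Big)^{-1}I\preceq M_i\preceq\lambda_{\min}(S_i)^{-1}I.$$

Hence the infimum is attained, at matrices with condition number at most $A_0(S)^2$. Apply (6) to them. ∎

### A.3 Proof of Lemma 6

**Cost.** A report takes $O(m^3)$ rounds, and a call with parameter $B$ takes $O(m^3B)$ rounds.

- Level $l$ of the search costs $O(m^{d+3}2^{l(d-2)+4J})$. This is $O(m^{d+3}T)$, because $2^{J(\bar d+2)}=O(T)$. There are at most $m+1$ levels.
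- The descent costs $O(m^6\delta_m\epsilon_m^{-4})=O(m^8T)$.
- The remaining estimates, tests and reports cost $O(m^4T)$.

The total is $O(m^{d+8}T)=O(n/m)$.

**Decoding.** In one transmission of a bit, the two received values are conditionally independent centered Gaussians. Their variances are $a^2\sigma_h^2+\sigma_n^2$ and $\sigma_n^2$. The occupied slot thus has the larger magnitude with a fixed conditional probability $p>1/2$. By Hoeffding's inequality, the vote fails with probability at most $e^{-2(p-1/2)^2m^2}$.

**Differences.** By Chebyshev's inequality, a group mean is within $2G\|x-y\|/\sqrt B$ of $F_i(x)-F_i(y)$ with probability at least $3/4$. The median misses this tolerance with probability at most $e^{-m^2/8}$. For $\|x\|,\|y\|\le2n$, an accurate median is $O(n^2)$, so the report does not clip it when $m$ is large. This gives (3). Each coordinate of Grad then has error at most $2G/\sqrt B+n^{-2}+L/n$, which gives (4).

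**Variances.** The variable $\frac12(Q_i-Q_i')^2$ has mean $s_i(u)$. It is bounded by the integrable variable $W=\bar\ell_i(\xi)^2+\bar\ell_i(\xi')^2$. Truncating at $T^{1/4}$ shows that a group mean has expected absolute error at most

$$T^{-1/4}+2\,\mathbb E\big[W1\{W>T^{1/4}\}\big]=o(1).$$

By Markov's inequality, the error is at most four times this quantity with probability at least $3/4$. The median is handled as before, and rounding adds at most $n^{-3}$.

All these estimates hold conditionally on the past. A union bound over the $O(n)$ bits and medians completes the proof. ∎

## Appendix B. Stochastic Noise

We prove Lemma 7. Let $V_m=V(U_m,s)$, using the true probe variances of epoch $m$. This matrix is determined before the sweeps begin, and each sweep error has conditional covariance $dV_m$.

In good epochs, the choice of $U_m$ and Lemma 4(2) give

$$\|V_m\|\le\min_{k\le m}\|V(U^k,S_m)\|+o(1)=\Lambda_A(S_m)+o(1).$$

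The equality uses the density of $(U^k)$ and the uniform continuity of $\|V(U,S)\|$ on bounded sets of $S$. Lemma 5 gives $\Lambda_A(S_m)\le\sigma^2/N$. It remains to show that

$$\limsup_t\frac{\|Z_t\|^2}{2t\log\log t}\le\limsup_m\|V_m\|.\tag{7}$$

Fix rationals $0<\lambda<\lambda'<\lambda''$ and a unit vector $\omega$. Let $Z'$ be $Z$ with the increments set to zero in every epoch where $\|V_m\|>\lambda$. For large $t$, put

$$x=\sqrt{2\lambda''t\log\log t},\qquad\gamma=\frac{x}{\lambda't}.$$

Every sweep in the first $t$ main rounds has clipping level $O(\sqrt{t/\log\log t})=O(1/\gamma)$. A centered probe $Y$ of such a sweep enters $\gamma\langle\omega,X\rangle$ with a coefficient $b$ satisfying $|b|\le\gamma dA$. By Lemma 4(1),

$$|bY|\le\min\{C,\gamma dA\bar\ell_i\},$$

with $C$ independent of $t$. The inequality $e^y\le1+y+\frac12y^2e^{|y|}$ gives, conditionally on the past,

$$\mathbb Ee^{bY}\le\exp\Big(\frac{b^2}2\Big(\mathbb EY^2+\mathbb E\big[\bar\ell_i^2\big(e^{\min\{C,\gamma dA\bar\ell_i\}}-1\big)\big]\Big)\Big).$$

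The last expectation is deterministic, and it tends to zero as $t\to\infty$ by dominated convergence. The probes of a sweep are conditionally independent. For large $t$, every increment $X'$ of $Z'$ up to time $t$ therefore satisfies

$$\mathbb E\big[e^{\gamma\langle\omega,X'\rangle}\mid\text{past}\big]\le e^{\gamma^2d\lambda'/2}.$$

The maximal inequality for nonnegative supermartingales yields

$$\mathbb P\Big(\max_{k\le t}\langle\omega,Z_k'\rangle\ge x\Big)\le e^{-\gamma x+\gamma^2\lambda't/2}=(\log t)^{-\lambda''/\lambda'}.$$

This is summable along $t=\lceil\vartheta^j\rceil$ for every $\vartheta>1$. Apply the Borel–Cantelli lemma, let $\vartheta\downarrow1$, and take $\omega$ in increasingly fine finite nets of the sphere. We obtain $\limsup_t\|Z_t'\|^2/(2t\log\log t)\le\lambda''$ almost surely.

On the event $\limsup_m\|V_m\|<\lambda$, the difference $Z_t-Z_t'$ is eventually constant. Taking all rational triples proves (7). ∎

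## Appendix C. Convergence with a Non-Convex Objective Function

We prove Theorem 8. Consider a good epoch with $m$ above a deterministic threshold, and write $\Delta=F-F^*$.

### C.1 The Search

By (3), an estimate at level $0$ has error $O(m4^{-J})$. At level $l\ge1$, we have $\|x-x^-\|\le\sqrt d\,2^{-l}$, so the added error is $O(4^{-J})$. Hence, uniformly on $\mathcal G_J$,

$$\hat F(x)=F(x)-F(0)+O(m4^{-J})=F(x)-F(0)+o(\delta_m).$$

Fix a minimizer $\theta^*$. A nearest grid point $x^\circ$ satisfies $\Delta(x^\circ)\le Ld4^{-J}=o(\delta_m)$. Comparing $w_m$ with $x^\circ$ gives

$$\Delta(w_m)+\delta_m\|w_m\|\le\delta_m(\|\theta^*\|+o(1)).$$

Therefore

$$\Delta(w_m)=O(\delta_m),\qquad\|w_m\|=O(1).\tag{8}$$

### C.2 The Descent

While $\|x\|\le n$, (4) gives $\|g-\nabla F(x)\|\le\epsilon_m/8$. If a step is taken, this error is at most $\|g\|/4$. For $m\ge2L$, smoothness then gives

$$F(x)-F(x-g/m)\ge\frac{\|g\|^2}{2m},\qquad\|\nabla F(x)\|\le\frac54\|g\|.\tag{9}$$

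Each decrease is at least $\epsilon_m/4$ times the step length. By (8), the distance traveled is $O(\delta_m/\epsilon_m)=o(n)$. By induction, all iterates thus have norm at most $n$.

Each decrease is also at least $\epsilon_m^2/(8m)$. There are therefore $O(m\delta_m/\epsilon_m^2)$ steps, and the stopping rule is met before the cap. It follows that $\|\nabla F(z_m)\|\le5\epsilon_m/8$ and $\Delta(z_m)=O(\delta_m)$.

### C.3 The Acceptance Test

If $\|x_{m,l}\|\le m$, then by (1), (3) and (4), the two estimates in the test have errors $o(\epsilon_m)$ and $o(\delta_m)$. Whether or not the proposal is accepted, every model $\theta$ set in this epoch satisfies

$$\|\nabla F(\theta)\|\le(1+o(1))\epsilon_m,\qquad\Delta(\theta)=O(\delta_m).\tag{10}$$

The model $\theta_K$ was set in a deterministic epoch $m$ with $2^m\asymp K$. Since $\epsilon_m^2\le(m^{d+9}/2^m)^\beta$ and $\delta_m\to0$, the almost sure claims follow. If $\nabla F$ is bounded, the event that this epoch is not good adds only $O(e^{-cm^2})$ to the expectation. ∎

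## Appendix D. Convergence with a Locally Gradient Dominated Objective Function

Write $y_m=\nabla F(x_m)$ and $\chi_{m,l}=\alpha_{m,l}(g_{m,l}-y_m)$. Then

$$x_{m,l}-x_m=-\hat H_m^+(\alpha_{m,l}y_m+\chi_{m,l}).\tag{11}$$

### D.1 One Newton Step

The local geometry used below is known; see Rebjock and Boumal (2024). We include the argument.

**Lemma 14** *Let Assumption 9 hold, let $p$ be a minimizer, and let $P$ be the orthogonal projector onto the range of $H=\nabla^2F(p)$. For every $\eta\in(0,1)$, there are a constant $C$ and a ball $\mathcal B$ centered at $p$, on which (5) holds, with the following property. In every sufficiently late good epoch with $x_m\in\mathcal B$, we have $\|\hat H_m^+\|\le C$. If also $x_{m,l}\in\mathcal B$, then*

$$\|\nabla F(x_{m,l})-(1-\alpha_{m,l})y_m+P\chi_{m,l}\|\le2\eta\|y_m\|+\eta\|\chi_{m,l}\|.\tag{12}$$

**Proof.** We have $H\succeq0$. Expanding (5) along an eigenvector with eigenvalue $\lambda$ gives $\kappa\lambda\le\lambda^2$. Thus every nonzero eigenvalue exceeds $\tau$.

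By (4) and continuity of the Hessian, $\hat H_m\to H$ as $x_m\to p$ and $m\to\infty$ through good epochs. Consequently $\hat H_m^+$ tends to the pseudoinverse $H^+$. For $\tau>0$, this holds because $\tau$ is not an eigenvalue of $H$. For $\tau=0$, it holds because $H\succ0$.

Next we show that

$$\|(I-P)\nabla F(x)\|=o(\|\nabla F(x)\|)\quad\text{as }x\to p.\tag{13}$$

Assume $\nabla F(x)\ne0$ and run the gradient flow from $x$. While (5) holds,

$$\frac{d}{dt}\sqrt\Delta\le-\sqrt{\kappa/2}\,\|\nabla F\|.$$

The length of the flow is therefore at most $\sqrt{2\Delta(x)/\kappa}\le\|\nabla F(x)\|/\kappa$. For $x$ near $p$, the flow stays in the neighborhood and converges to a stationary point $p'$ with $\|x-p'\|\le\|\nabla F(x)\|/\kappa$. Then $\nabla F(x)=(H+o(1))(x-p')$. Since $(I-P)H=0$, (13) follows.

Let $\bar H$ be the average Hessian on the segment $[x_m,x_{m,l}]$. For a small ball and large $m$, we have $\bar H\hat H_m^+=P+E$ with $\|E\|\le\eta$, and also $\|(I-P)y_m\|\le\eta\|y_m\|$. By (11),

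$$\nabla F(x_{m,l})=y_m-(P+E)(\alpha_{m,l}y_m+\chi_{m,l}),$$

which implies (12). ∎

### D.2 Proof of Theorem 10

Fix a sample path on which all late epochs are good and Lemma 7 holds. Constants may now depend on this path. Put $\varphi_m=\sqrt{2^m\log m}=n/c_m$.

By (1) and (10),

$$\|y_m\|\le1.4\,\epsilon_m\quad\text{for large }m.\tag{14}$$

Dual bases satisfy $\sum_j\langle y,u_{ij}\rangle\tilde u_{ij}=y$. Along epochs with $\|x_m\|\le m$, Lemma 4(3) and Lemma 7 therefore give, uniformly in $l$,

$$t_{m,l}\chi_{m,l}=Z_{t_{m,l}}-Z_{t_m}+o(\varphi_m),\qquad\|\chi_{m,l}\|=O(1/c_m)=o(\epsilon_m).\tag{15}$$

**Step 1: there are finitely many restarts.** Call epoch $m$ a restart if $x_{m,m}$ is rejected, so that $x_{m+1}=z_m$. Suppose there are infinitely many. By (8), along a subsequence of restarts, $w_m$ converges to a minimizer $p$.

Along this subsequence, $z_m\to p$ as well. Indeed, by (5) and (9), a descent step from a point $x$ near $p$ satisfies

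$$\sqrt{\Delta(x)}-\sqrt{\Delta(x-g/m)}\ge\frac{\|g\|^2}{4m\sqrt{\Delta(x)}}\ge\frac{\sqrt{2\kappa}}5\cdot\frac{\|g\|}m.$$

The distance traveled, up to and including any first exit from the neighborhood, is at most $5\sqrt{\Delta(w_m)/(2\kappa)}\to0$. So there is no exit, and $z_m\to p$.

Apply Lemma 14 with $\eta=1/20$, and let $\rho$ be the radius of $\mathcal B$. Choose a late restart $m_1-1$ such that

$$\|x_{m_1}-p\|<\rho/2,\qquad\sum_{m\ge m_1}2C\epsilon_m<\rho/2.$$

We show by induction that, for $m\ge m_1$, the proposal $x_{m,m}$ is within $2C\epsilon_m$ of $x_m$ and is accepted. The earlier steps place $x_m$ in $\mathcal B$. Equations (11), (14) and (15) give the distance bound, so $x_{m,m}\in\mathcal B$ too. Since $\alpha_{m,m}\to1/2$, (12) gives

$$\|\nabla F(x_{m,m})\|\le(0.6\cdot1.4+o(1))\epsilon_m\le0.9\,\epsilon_m.$$

By (5), $F(x_{m,m})-F(w_m)\le\epsilon_m^2/(2\kappa)=o(\delta_m)$. The errors in the test are $o(\epsilon_m)$ and $o(\delta_m)$, so the proposal is accepted. There are thus no further restarts, a contradiction.

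**Step 2: the centers converge.** For large $m$, we now have $x_{m+1}=x_{m,m}$ and $\|x_m\|\le m$. By construction, $\|\hat H_m^+\|\le m$. Equations (11), (14) and (15) give

$$\max_l\|x_{m,l}-x_m\|=O(m\epsilon_m),$$

which is summable. All centers and proposals therefore converge to one point $\theta_\infty$. By (10), it is a minimizer.

**Step 3: the exact constant.** Apply Lemma 14 at $p=\theta_\infty$, where $\eta$ can now be arbitrarily small. Define

$$R_m=t_my_m+PZ_{t_m},\qquad R_{m,l}=t_{m,l}\nabla F(x_{m,l})+PZ_{t_{m,l}}.$$

For large $m$, $R_{m+1}=R_{m,m}$. Multiply (12) by $t_{m,l}$ and use $t_{m,l}(1-\alpha_{m,l})=t_m$. With (15) and $\|Z_{t_m}\|=O(\varphi_m)$, this gives

$$\max_l\|R_{m,l}-R_m\|\le o(1)\,t_m\|y_m\|+o(\varphi_m)\le o(1)\|R_m\|+o(\varphi_m).$$

Since $\varphi_{m+1}/\varphi_m\to\sqrt2$,

$$\frac{\|R_{m+1}\|}{\varphi_{m+1}}\le\Big(\frac1{\sqrt2}+o(1)\Big)\frac{\|R_m\|}{\varphi_m}+o(1).$$

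Hence $R_m=o(\varphi_m)$, and $R_{m,l}=o(\varphi_m)$ uniformly in $l$. With $t=t_{m,l}$, we conclude that

$$t\,\|\nabla F(x_{m,l})\|\le\|Z_t\|+o\big(\sqrt{t\log\log t}\big).\tag{16}$$

In particular, $\|\nabla F(x_{m,l})\|=o(\epsilon_m)$. As in Step 1, every sufficiently late proposal is accepted, so $\theta_K\to\theta_\infty$.

While $\theta_K=x_{m,l}$, Lemma 6 and the length of the blocks in step 5 of the algorithm give $K=t_{m,l}+O(2^m/m)\sim t_{m,l}$. By (16) and Lemma 7,

$$\mathcal R\le\limsup_m\Lambda_A(S_m)\le\sigma^2/N.$$

If the $\Sigma_i$ are continuous, then $S_m\to\Sigma_\infty$, and Lemma 5 gives the remaining claims. ∎

## Appendix E. Lower Bounds

### E.1 Adaptive Gaussian Measurements

**Lemma 15** *Let $\Sigma_1,\dots,\Sigma_N\succ0$. In each round and for each $i$, a procedure chooses $u\in\mathbb R^d$ from its past observations and an independent seed. It then observes $\langle u,v_i+\xi\rangle$ with a fresh $\xi\sim\mathcal N(0,\Sigma_i)$. Let $\hat v_K$ be its estimate of $\bar v=\frac1N\sum_iv_i$ after $K$ rounds. For almost every $(v_i)_i$, almost surely,*

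$$\limsup_K\frac{K\|\hat v_K-\bar v\|^2}{2\log\log K}\ge\Lambda:=\Lambda(\Sigma_1,\dots,\Sigma_N).$$

**Proof.** Give the $v_i$ independent $\mathcal N(0,I)$ priors. Fix $\eta>0$ and an integer $q\ge2$, and put $K_j=q^j$. For $j\ge1$, introduce auxiliary observations

$$W_{j,i}=v_i+(\eta K_j)^{-1/2}\psi_{j,i},$$

where the $\psi_{j,i}$ are independent standard Gaussian vectors. Let $\bar W_j$ and $\bar\psi_j$ be the averages over $i$. Let $\mathcal F_j$ be generated by the seed, the first $K_j$ rounds, and all $W_{k,i}$ with $k\le j$.

Given the seed, each query is a function of earlier observations. The likelihood is therefore a product of Gaussian factors, each involving a single $v_i$. Given $\mathcal F_j$, the $v_i$ are thus independent Gaussians with precision matrices

$$\Pi_i=\Big(1+\eta\sum_{k\le j}K_k\Big)I+\sum_u\frac{uu^T}{u^T\Sigma_iu}.$$

The last sum runs over the nonzero queries for index $i$. Each of its terms contributes exactly $1$ to $\operatorname{tr}(\Pi_i\Sigma_i)$. For large $j$,

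$$\operatorname{tr}(\Pi_i\Sigma_i)\le(1+C\eta)K_j,\qquad C=3\max_i\operatorname{tr}\Sigma_i.$$

By (2), the posterior covariance $N^{-2}\sum_i\Pi_i^{-1}$ of $\bar v$ has norm at least

$$\rho_j^2=\frac{\Lambda}{(1+C\eta)K_j}.$$

Given $\mathcal F_j$, the vector $\bar W_{j+1}-\hat v_{K_j}$ is Gaussian, with variance at least $\rho_j^2$ in some direction. Whatever its mean, the event

$$E_j=\big\{\|\bar W_{j+1}-\hat v_{K_j}\|\ge\rho_j\sqrt{2\log j}\big\}\in\mathcal F_{j+1}$$

satisfies

$$\mathbb P(E_j\mid\mathcal F_j)\ge\mathbb P\big(\mathcal N(0,1)\ge\sqrt{2\log j}\big)\ge\frac c{j\sqrt{\log j}}.$$

Lévy's extension of the Borel–Cantelli lemma states that events $E_j\in\mathcal F_{j+1}$ occur infinitely often, almost surely, when $\sum_j\mathbb P(E_j\mid\mathcal F_j)=\infty$. That sum diverges here.

The ordinary Borel–Cantelli lemma gives $\|\bar\psi_{j+1}\|\le2\sqrt{\log j}$ for all large $j$. Since $\log\log K_j\sim\log j$, the triangle inequality yields

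$$\limsup_K\sqrt{\frac K{2\log\log K}}\,\|\hat v_K-\bar v\|\ge\sqrt{\frac\Lambda{1+C\eta}}-\sqrt{\frac2{\eta q}}.$$

The left side does not involve the auxiliary observations. Let $q\to\infty$ and then $\eta\to0$ along sequences. The claimed bound holds with probability one under the prior. As the prior has a positive density, Fubini's theorem completes the proof. ∎

### E.2 Proof of Theorem 12

**(c)** A difference query at $(x,y)$ is equivalent to observing $\langle x-y,v_i+\xi\rangle$. Moreover, $\nabla F(\theta)=\nabla F^0(\theta)-\bar v$. Apply Lemma 15 with $\hat v_K=\nabla F^0(\theta_K)$, including any channel randomness in the seed.

**(b)** All queries concern the same $v$. Treat them as queries of a single device, whose estimate after $k$ observations is $\nabla F^0(\theta_{\lfloor k/N\rfloor})$. For one device, any feasible $M$ in (2) satisfies

$$1\ge\operatorname{tr}(M\Sigma)\ge\operatorname{tr}\Sigma/\|M^{-1}\|.$$

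Thus $\Lambda\ge\operatorname{tr}\Sigma$. Lemma 15 with $k\sim NK$ gives $\mathcal R\ge\operatorname{tr}\Sigma/N$.

**(a)** Fix and reveal the last $d-1$ coordinates of $v$. A whole sample function is then determined by the scalar $\langle e_1,v\rangle+\sigma\xi$. Also,

$$\|\nabla F(\theta_K)\|\ge|\partial_1F^0(\theta_K)-\langle e_1,v\rangle|.$$

Apply Lemma 15 with one device in dimension one, pooling the observations as in (b). This gives $\mathcal R\ge\sigma^2/N$ for almost every first coordinate of $v$. Fubini's theorem over the other coordinates finishes the proof. ∎
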